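# Convergence of Data Allocation for Switching Time Series: a Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the *data allocation* problem, in which two predictors compete for unlabeled data produced by two sources. Kehagias and Petridis gave conditions under which, with probability one, each predictor specializes in a different source. They treated *parallel* and *serial* allocation in four theorems. We prove all four together, under the same conditions, by two short counts: (a) a count of the crossings between neighboring specialization levels; (b) a count of allocation histories. The only outside results used are the first Borel–Cantelli lemma and the strong law for coin tossing. The same proof extends to dependent source sequences.

## 1 Introduction

In a *switching time series*, several sources take turns producing the observations. When the active source is hidden, a learner can let several predictors compete for each block of data and train the winner on it. The question is whether this competition eventually sorts the data by source.

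Competing predictors appear in the literature as local experts [6], annealed experts [10] and predictive modular neural networks [7, 11]. For two sources, Kehagias and Petridis [8, Theorems 1–4] give sufficient conditions for asymptotically correct allocation. They describe the proofs as "quite lengthy" and refer to their book [11] for them. The model, the conditions and the convergence theorem are theirs.

The proof given here has two steps.

1. Upward and downward crossings between two levels alternate. This bounds the expected time which the specialization process spends at each level.
2. There are only $4^t$ histories of length $t$. This bounds the frequency of very unlikely allocations.

Both devices are classical. Counting the edge crossings of a random walk goes back to Harris [5] and Knight [9], and underlies the interpretation of electric current in [3]. Bounding a probability by the number of sequences times the largest probability of a sequence is standard in source coding [2, Chapter 3]. The contribution of this paper is to show that these two counts suffice.

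Section 2 describes the problem. Section 3 states the convergence results and Section 4 proves them. Section 5 treats dependent sources and compares the proof with other approaches. Section 6 concludes.

## 2 The Data Allocation Problem

### 2.1 The Processes

At time $t=1,2,\dots$, source $Z_t\in\{1,2\}$ produces a data block $Y_t$, which is given to predictor $D_t\in\{1,2\}$. In *parallel* allocation the block goes to the predictor with the smaller error. In *serial* allocation it goes to predictor 1 if that predictor's error is within a threshold, and to predictor 2 otherwise.

The *history* and the *allocation counts* are
$$H_t=(Z_1,D_1,\dots,Z_t,D_t),\qquad N_t^{ij}=\#\{s\le t: Z_s=i,\ D_s=j\}.$$
The *specialization process* is
$$X_t=\begin{cases}N_t^{11}-N_t^{21}+N_t^{22}-N_t^{12}&\text{(parallel)},\\ N_t^{11}-N_t^{21}&\text{(serial)}.\end{cases}$$
In both schemes $X_0=0$ and $|X_t-X_{t-1}|\le1$. Also, $Z_t$ and $X_t-X_{t-1}$ determine $D_t$, so $H_t$ carries the same information as $(Z_s,X_s)_{s\le t}$.

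### 2.2 The Assumptions

The assumptions are those of [8, Section 5]. Each $Z_t$ is drawn independently of the past, with $\Pr(Z_t=i)=\pi_i>0$. The next condition is common to both schemes.

**A0, B0.** Given $Z_t$ and all earlier values of $Z$, $X$ and $Y$, the law of $D_t$ depends only on $Z_t$ and $X_{t-1}$.

We denote this law by
$$g_n(i,j)=\Pr(D_t=j\mid Z_t=i,\ X_{t-1}=n),\qquad g_n(i,1)+g_n(i,2)=1.$$
The remaining conditions say that the following sequences are positive for all $n\in\mathbf Z$ and have the indicated limits.

| Condition | Scheme | Sequence | $n\to+\infty$ | $n\to-\infty$ |
|---|---|---|---|---|
| **A1, B1** | both | $a_n=g_n(1,1)$ | 1 | 0 |
| **A2** | parallel | $b_n=g_n(2,2)$ | 1 | 0 |
| **B2** | serial | $b_n=g_n(2,1)$ | 0 | 1 |

Thus, in either scheme,
$$\lim_{n\to+\infty}g_n(i,j)=0\ \text{ if } i\ne j,\qquad \lim_{n\to-\infty}g_n(i,j)=0\ \text{ if } i=j. \tag{1}$$

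From level $n$, the process $X_t$ moves up with probability $p_n$ and down with probability $q_n$. Conditioning on the source gives
$$p_n=\pi_1a_n+\pi_2b_n,\quad q_n=1-p_n\qquad\text{(parallel)},$$
$$p_n=\pi_1a_n,\quad q_n=\pi_2b_n\qquad\text{(serial)}.$$
Thus, in either scheme,
$$p_n>0\ \text{ for all } n,\qquad \lim_{n\to+\infty}q_n/p_n=0. \tag{2}$$
With (1) and (2) in hand, the proofs need not distinguish the schemes.

## 3 Convergence Results

In both theorems we assume **A0, A1, A2** for parallel allocation, or **B0, B1, B2** for serial allocation. The first theorem contains Theorems 1 and 3 of [8].

**Theorem 1** *With probability one, $X_t$ visits each integer only finitely often, $|X_t|\to\infty$, and either $X_t\to+\infty$ or $X_t\to-\infty$.*

So the competition settles on one of two directions. The second theorem, which contains Theorems 2 and 4 of [8], shows that each direction pairs the two predictors with the two sources.

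**Theorem 2** *With probability one, the following statements hold.*

1. *If $X_t\to+\infty$, then $N_t^{21}/N_t^{11}\to0$ and $N_t^{12}/N_t^{22}\to0$.*
2. *If $X_t\to-\infty$, then $N_t^{11}/N_t^{21}\to0$ and $N_t^{22}/N_t^{12}\to0$.*

Equivalently, whenever one of the events $\{X_t\to\pm\infty\}$ has positive probability, its two limits hold with conditional probability one. This is the form stated in [8].

## 4 Proofs

We use two textbook facts [1, Sections 4 and 6].

- *First Borel–Cantelli lemma.* If $\sum_t\Pr(E_t)<\infty$, then almost surely only finitely many of the events $E_t$ occur.
- *Strong law for coin tossing.* In independent trials with success probability $\pi$, the fraction of successes tends to $\pi$ almost surely.

### 4.1 Proof of Theorem 1: Counting Crossings

Fix $T\ge1$ and put $v_n=\sum_{t=0}^{T-1}\Pr(X_t=n)$. In the first $T$ steps, the expected number of moves from $n$ to $n+1$ is $p_nv_n$, and the expected number from $n+1$ to $n$ is $q_{n+1}v_{n+1}$. On every path these two kinds of move alternate. Hence
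$$p_nv_n\le 1+q_{n+1}v_{n+1}\qquad(n\in\mathbf Z). \tag{3}$$

By (2) there is an $M$, independent of $T$, such that $q_n\le p_n/2$ for $n>M$. So for $n\ge M$, the bound $p_{n+1}v_{n+1}\le2$ implies $p_nv_n\le2$. Since $v_n=0$ for $n\ge T$, downward induction gives
$$p_nv_n\le2\qquad(n\ge M). \tag{4}$$

Let $T\to\infty$. Then $v_n$ increases to the expected total number of visits to $n$, and (3), (4) hold for these limits. Since every $p_n$ is positive, the limits are finite for $n\ge M$ by (4), and then for $n=M-1,M-2,\dots$ by (3).

Hence, almost surely, every integer is visited finitely often, that is, $|X_t|\to\infty$. After its last visit to $0$, the process cannot change sign. ∎

### 4.2 Proof of Theorem 2: Counting Histories

For an integer $k\ge1$, call step $s$ *$k$-rare* if $g_{X_{s-1}}(Z_s,D_s)\le8^{-k}$. Let $R_t^k$ be the number of $k$-rare steps up to time $t$.

Each of the $4^t$ histories $h=(z_1,d_1,\dots,z_t,d_t)$ determines the levels $x_0,\dots,x_t$, and hence the value of $R_t^k$. By the chain rule and **A0** (or **B0**), bounding each source probability by 1,
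$$\Pr(H_t=h)\le\prod_{s=1}^t g_{x_{s-1}}(z_s,d_s).$$
A history with $R_t^k\ge t/k$ therefore has probability at most $(8^{-k})^{t/k}=8^{-t}$. Hence
$$\Pr(R_t^k\ge t/k)\le4^t\cdot8^{-t}=2^{-t}. \tag{5}$$

Apply the Borel–Cantelli lemma to (5), and the strong law to the sources. Almost surely,
$$\limsup_{t\to\infty}\frac{R_t^k}{t}\le\frac1k\ \text{ for every }k,\qquad \frac{N_t^{i1}+N_t^{i2}}{t}\to\pi_i\ \text{ for }i=1,2. \tag{6}$$
Fix a path on which (6) holds.

Suppose $X_t\to+\infty$. By (1), for each $k$, all but finitely many of the steps with $D_s\ne Z_s$ are $k$-rare. So $\limsup_t (N_t^{12}+N_t^{21})/t\le1/k$ for every $k$. Together with the second part of (6), this gives
$$\tfrac1t\,(N_t^{11},N_t^{12},N_t^{21},N_t^{22})\to(\pi_1,0,0,\pi_2).$$

Suppose $X_t\to-\infty$. By (1), the same reasoning applies to the steps with $D_s=Z_s$, and the limit is $(0,\pi_1,\pi_2,0)$.

Since $\pi_1,\pi_2>0$, the stated ratios tend to zero. ∎

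## 5 Additional Considerations

### 5.1 Dependent Sources

The theory in [8] assumes independent sources, whereas the experiments there switch sources periodically. The proof above needs very little independence.

**Theorem 3** *Keep **A0–A2** or **B0–B2**, and drop the assumption on the sources. In the serial case, assume instead that $\Pr(Z_t=1\mid H_{t-1})\ge\delta$ for all $t$ and some constant $\delta>0$. Then Theorem 1 remains true. The conclusions of Theorem 2 hold almost surely on the event*
$$\liminf_{t\to\infty}\frac{N_t^{i1}+N_t^{i2}}{t}>0\qquad(i=1,2). \tag{7}$$

*Proof.* Inequality (3) still holds if $p_n$ is only a lower bound on the conditional probability of moving up from $n$, and $q_n$ an upper bound on that of moving down. In the parallel case take $p_n=\min(a_n,b_n)$ and $q_n=1-p_n$. In the serial case take $p_n=\delta a_n$ and $q_n=b_n$. These choices satisfy (2), so Section 4.1 applies.

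Inequality (5) uses nothing about the sources. So the two numerators in the relevant part of Theorem 2 are still $o(t)$. By (7), each denominator is then eventually at least a positive multiple of $t$. ∎

In particular, under **A0–A2**, parallel allocation is asymptotically correct for every periodic schedule which uses both sources.

### 5.2 Comparison with Other Approaches

The only earlier proof I know of is the one in [11]. I was unable to consult that book, so the comparison with it rests on its authors' description in [8].

A more demanding comparison is with the short proof which a probabilist could assemble from standard theory.

1. For Theorem 1, that proof would compute an escape probability by a gambler's ruin argument. It would then use the strong Markov property, or the classification of states, to deduce transience. Inequality (3) replaces both steps and involves only one-step probabilities.
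2. For Theorem 2, that proof would subtract conditional means from the counts, apply the strong law for martingale differences [4], and average the conditional means. The dependence between allocations would then be handled inside the cited strong law. Here it is handled in full by the union bound (5), and the strong law is applied only to the independent variables $Z_t$.

## 6 Conclusions

The four convergence theorems of [8] follow from two elementary inequalities.

1. The crossing inequality (3) forces the specialization process to tend to $+\infty$ or $-\infty$.
2. The counting inequality (5) shows that allocations contrary to this direction have frequency zero.

One argument covers parallel and serial allocation, and it needs no Markov chain theory, stopping times or martingales. The case of more than two sources, which [8] discusses heuristically, is not treated here. Nor is the problem of verifying the conditions for a given predictor and training algorithm.
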